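# The Value of a Second Label in RLHF Reward Learning under General Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the realisable Bradley–Terry model, labelling $N$ pairs twice and labelling $2N$ pairs once give exactly the same KL divergence between any two rewards. We ask whether the two designs are equally good for learning a policy. They are not: for one fixed reward class, the minimax regret is of order $N^{-1}$ with two labels per pair and $N^{-1/3}$ with one.

We determine the largest possible gain up to constants. Suppose that $n\ge\varepsilon^{-2}$ pairs with $k+1$ labels each suffice for regret $\varepsilon$. With $k$ labels each, the worst-case number of pairs needed for regret $O(\varepsilon)$ is

$$\Theta(n/\varepsilon^2),\qquad \Theta(n/\varepsilon),\qquad \Theta\big((n/\varepsilon^2)^{(2+\gamma)/(4+\gamma)}\big)$$

over, respectively, arbitrary or convex classes, convex classes closed under negation, and classes with $L^2$ metric entropy at most $t^{-\gamma}$ (for $n\le\varepsilon^{-2-\gamma}$).

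Behind this lies a dichotomy for feedback formats. One format can replace another at constant cost on every reward class if and only if its outcome probabilities linearly span those of the other. Otherwise the worst-case cost factor is of order exactly $\varepsilon^{-2}$.

## 1 Introduction

Anyone collecting preference data must decide whether to spend the next label on a fresh pair of responses or on a pair that already has one. If all annotators follow a single Bradley–Terry (BT) model, the choice looks immaterial, because both labels carry the same Fisher information. *Can it ever pay to ask the same question twice?*

Existing sample-complexity theory cannot see a difference. Zhu et al. (2023) analyse linear rewards through the curvature of the likelihood. For general classes, Anonymous (n.d.) bounds the KL divergence above and below by the squared $L^2$ distance, and conjectures that metric entropy is the finest useful complexity measure. Repeating labels at a fixed budget changes neither the entropy nor any KL divergence between rewards.

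It does change the divergence between *mixtures* of rewards. A policy learner can ignore much of the reward function, so mixtures are what it has to tell apart.

**Contributions.**

1. **A dichotomy with matching bounds** (Theorem 2). For any two feedback formats, we find the worst-case cost of replacing one by the other, at every entropy exponent.
2. **Convex classes** (Theorem 3). One extra label per pair can save a factor $\varepsilon^{-2}$ on convex classes, and $\varepsilon^{-1}$ on convex classes closed under negation. Both factors are optimal.
3. **When repetition stops helping** (Theorem 4). A cap of $k$ labels per pair is harmless for every class only once $k$ reaches $\varepsilon^{-2}$, up to logarithms.
4. **Consequences** (Section 6). A noisier annotator can be polynomially more useful than a sharper one, and a second label can change the minimax exponent of a fixed class.

**Scope.** We treat two actions, a known context distribution and passive sampling. The reward bound $B$ is fixed, so the effects are unrelated to saturation. The learners are not computationally efficient, and the extremal classes are built for the purpose.

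## 2 Problem Setup

**Preference data.** Each context $x\sim\mathcal D$ comes with two actions. We use the antisymmetric normalisation and identify a reward with
$$f(x)=r(x,1)=-r(x,0)\in[-B,B],\qquad B\ge1.$$
The true $f$ lies in a known class $\mathcal R$. A *format* $V$ assigns to each $u\in[-B,B]$ a law $V(u,\cdot)$ on a finite set of outcomes. A $V$-sample is $(x,y)$ with $x\sim\mathcal D$ and $y\sim V(f(x),\cdot)$. Samples are independent.

The format $\mathrm{BT}_k$ reports the number of wins among $k$ independent BT labels. This number is $\mathrm{Bin}(k,\sigma(2u))$, where $\sigma$ is the logistic function.

**Assumption 1 (Regular formats).** Every format satisfies the following.

- (i) Each $V(\cdot,y)$ is positive and real analytic on $[-B,B]$.
- (ii) Some involution $y\mapsto\bar y$ satisfies $V(-u,y)=V(u,\bar y)$.
- (iii) Some score $s(y)\in[-1,1]$ has mean $\psi(u)$ with $\psi(0)=0$ and $\psi'>0$ on $[-B,B]$.

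Write $\operatorname{span}V$ for the linear span of the functions $V(\cdot,y)$. For a law $\nu$ on $[-B,B]$, write $\nu V=\int V(u,\cdot)\,d\nu(u)$.

**Policy regret.** A policy is a function $\pi(x)\in[-1,1]$ and plays action 1 with probability $(1+\pi(x))/2$. Its regret is
$$\mathrm{Reg}_f(\pi)=\mathbb E_x\big[|f(x)|-f(x)\pi(x)\big].$$
Let $N_V(\mathcal R,\varepsilon)$ be the least number of $V$-samples with which some learner has expected regret at most $\varepsilon$ for every $f\in\mathcal R$.

Requiring success with probability $3/4$ instead changes $\varepsilon$ by a constant factor and $N_V$ by at most a factor $O(\log(1/\varepsilon))$. One direction is Markov's inequality, and the other is a pointwise majority vote over independent runs.

**Complexity measure.** Norms are in $L^p(\mathcal D)$, and $\mathcal H(\mathcal R,t)$ is the $L^2$ metric entropy. Let $\mathfrak F_\gamma$ be the family of problems $(\mathcal D,\mathcal R)$ with $\mathcal H(\mathcal R,t)\le t^{-\gamma}$ for all $t>0$. Let $\mathfrak F_\infty$ contain all problems. The worst-case cost of replacing $V$ by $W$ on a family $\mathfrak F$ is
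$$\Phi(\mathfrak F)=\sup\big\{N_W(\mathcal R,A\varepsilon):(\mathcal D,\mathcal R)\in\mathfrak F,\ N_V(\mathcal R,\varepsilon)\le n\big\}.$$

**Constants.** Here $A$ is any fixed number above a threshold $A_0(B,V,W)$. Unless stated otherwise, $c$, $C$ and implied constants depend only on $A,B,V,W,\gamma$. The accuracy $\varepsilon$ is sufficiently small in terms of these.

## 3 Main Results

### 3.1 Matching Sample Complexity

**Theorem 2 (Dichotomy).** *Let $\gamma\in(0,\infty]$ and $\varepsilon^{-2}\le n\le\varepsilon^{-2-\gamma}$. Then*
$$\Phi(\mathfrak F_\gamma)\asymp\begin{cases}n&\text{if }\operatorname{span}V\subseteq\operatorname{span}W,\\[2pt](n/\varepsilon^2)^{(2+\gamma)/(4+\gamma)}&\text{otherwise.}\end{cases}$$
*For $\gamma=\infty$ the exponent is $1$ and $n$ has no upper limit. The lower bounds are attained by finite classes closed under negation.*

The span of $\mathrm{BT}_k$ consists of the polynomials of degree at most $k$ in $\sigma(2u)$. Hence $V=\mathrm{BT}_{k+1}$, $W=\mathrm{BT}_k$ always falls in the second case.

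For finite $\gamma$, the two cases meet at $n=\varepsilon^{-2-\gamma}$, which is the usual entropy bound. For every smaller power of $1/\varepsilon$ in the stated range, a polynomial gain is possible. This includes Donsker classes.

### 3.2 Convex Classes and Many Labels

**Theorem 3 (Convex classes).** *Let $V=\mathrm{BT}_{k+1}$, $W=\mathrm{BT}_k$ and $n\ge\varepsilon^{-2}$. Then*
$$\Phi(\text{convex})\asymp n/\varepsilon^2,\qquad\Phi(\text{convex and closed under negation})\asymp n/\varepsilon.$$
*The upper bounds hold for all formats $V,W$.*

To let $k$ grow, we count labels rather than pairs. A *design* fixes in advance how many BT labels each fresh pair receives. Let $M_k(\mathcal R,\varepsilon)$ be the least total number of labels that achieves expected regret $\varepsilon$ with at most $k$ labels per pair. Define $M_\infty$ in the same way, without the cap.

**Theorem 4 (Many labels).** *With constants depending only on $A$ and $B$, for every $k\ge1$ and $M\ge Ck\log(1/\varepsilon)$,*
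$$\frac{cM}{k\varepsilon^2\log(1/\varepsilon)}\ \le\ \sup_{M_\infty(\mathcal R,\varepsilon)\le M}M_k(\mathcal R,A\varepsilon)\ \le\ M+\frac{CM\log(k+1)}{k\varepsilon^2}.$$

Full proofs are in Appendix A.

## 4 Upper Bound

**Simulate, then select.** We run the $V$-learner many times on synthetic data, and use real $W$-samples to choose among its outputs.

**Lemma 5 (Selection).** *Given policies $\pi_1,\dots,\pi_L$ and $N$ fresh $W$-samples, one can select a policy with expected regret $\lesssim\min_l\mathrm{Reg}_f(\pi_l)+\sqrt{\log(2L)/N}$. The constant depends only on $B$ and $W$.*

A *pilot of accuracy $t$* is a $[-B,B]$-valued estimate $\hat f$ such that, for every $f\in\mathcal R$, we have $\|\hat f-f\|_2\le t$ with probability at least $1-\varepsilon$. The zero function is a pilot of accuracy $B$.

**Lemma 6 (Simulation).** *Suppose that $N_V(\mathcal R,\varepsilon)\le n$ and that $N_0$ samples of $W$ give a pilot of accuracy $t$. Then*
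$$N_W(\mathcal R,A_0\varepsilon)\le N_0+C\,\frac{nt^2+\log(1/\varepsilon)}{\varepsilon^2}.$$

**Lemma 7 (Pilots).**

*(a) $C(\mathcal H(\mathcal R,t)+\log(1/\varepsilon))/t^2$ samples of $W$ give a pilot of accuracy $Ct$.*

*(b) Suppose that $\mathcal R$ is convex and closed under negation, $N_V(\mathcal R,\varepsilon)\le n$, and $n\ge\varepsilon^{-2}$. Then $Cn/\varepsilon$ samples of $W$ give a pilot of accuracy $C\sqrt\varepsilon$.*

**The spanning case.** The coefficients expressing $V$ through $W$ may be negative, so they do not describe a way to simulate $V$. We compare posterior variances instead.

**Lemma 8 (Span).** *If $\operatorname{span}V\subseteq\operatorname{span}W$, $N_V(\mathcal R,\varepsilon)\le n$ and $n\ge\varepsilon^{-2}$, then $N_W(\mathcal R,4\varepsilon)\le Cn$.*

## 5 Lower Bound

The construction places hard decisions in one region. Their answers are encoded in a second region, in a form that $V$ can read and $W$ cannot.

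**Construction.** Let $\mathcal D$ be uniform on $[0,1]$. Choose disjoint *decision intervals* $X_1,\dots,X_d$, each of length $1/(2d)$, and *side intervals* $S_1,\dots,S_d$, each of length $\mu/d$, where $\mu\le1/4$. Fix a gap $a\in(0,1]$ and two finitely supported laws $\nu^+,\nu^-$ on $(0,B]$.

For $v\in\{\pm1\}^d$, define $f_{v,\omega}$ as follows.

- On $X_j$ it equals $av_j$.
- Split $S_j$ into $J$ equal pieces. On each piece, place a fixed step function whose values have law $\nu^{v_j}$, and shift it cyclically. The vector $\omega$ lists the shifts.
- Elsewhere it equals a fixed function, which is zero unless specified.

For every $\omega$, the values on $S_j$ have law exactly $\nu^{v_j}$.

Suppose that $\nu^+V(y)\ne\nu^-V(y)$ for some outcome $y$. Compare the frequency of $y$ in $S_j$ with the midpoint of these two numbers. By Bernstein's inequality, $n$ samples of $V$ then recover $v_j$ with error probability at most
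$$\exp(-cn\mu/d),\tag{1}$$
where $c$ depends on the difference between the two numbers.

Write $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.

**Lemma 9 (Hiding).** *Consider $N$ samples in formats $W_1,\dots,W_N$ such that*
$$\sum_{i\le N}\Big[H^2\big(W_i(a,\cdot),W_i(-a,\cdot)\big)+H^2(\nu^+W_i,\nu^-W_i)\Big]\le d/100.\tag{2}$$
*For $J$ large enough, every learner has expected regret at least $a/3$ for some $f_{v,\omega}$. If all $W_i=W$, this remains true with $\omega$ restricted to a suitable set of at most $e^{C(1+N\mu)}$ vectors.*

When $\nu^+W=\nu^-W$, condition (2) holds for all $N\le cd/a^2$.

**Alternating laws.** Let $\ell(p)=\frac12\log\frac p{1-p}$, which is the inverse of $u\mapsto\sigma(2u)$. Suppose $mw\le0.2$. The *alternating laws of order $m$ and step $w$* put mass $2^{1-m}\binom mi$ on $\ell(0.6+iw)$. One uses the even $i\in\{0,\dots,m\}$, and the other uses the odd $i$.

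**Lemma 10 (Alternating laws).**

*(a) If $m=k+1$, then $\nu^+\mathrm{BT}_k=\nu^-\mathrm{BT}_k$ and $\nu^+\mathrm{BT}_{k+1}\ne\nu^-\mathrm{BT}_{k+1}$. The means of $\nu^\pm$ differ by $\asymp_k w^{k+1}$.*

*(b) If $m\le k+1$ and $w=1/(40\sqrt{km})$, then $\|\nu^+\mathrm{BT}_k-\nu^-\mathrm{BT}_k\|_{\ell_1}\le2e^{-m}$.*

## 6 Corollaries

**Corollary 11 (Annotators).** *Let $V$ and $W$ be single labels with win probabilities $\sigma(\beta u)$ and $\sigma(\beta'u)$, where $\beta\ne\beta'$ are positive. For $n\ge\varepsilon^{-2}$ we have $\Phi(\mathfrak F_\infty)\asymp n/\varepsilon^2$, whichever annotator is sharper. In contrast, flipping each label with a known probability below $1/2$ gives $\Phi(\mathfrak F_\infty)\asymp n$.*

*Proof.* The odd functions $\tanh(\beta u/2)$ and $\tanh(\beta'u/2)$ are not proportional, so neither span contains the other. Flipping preserves the span. Apply Theorem 2. □

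The extremal classes above depend on $\varepsilon$. The next result uses a single class for all $\varepsilon$.

**Corollary 12 (Different minimax exponents).** *For every $k\ge1$ and $b>0$, there is a class $\mathcal R$ such that, as $\varepsilon\to0$,*
$$N_{\mathrm{BT}_{k+1}}(\mathcal R,\varepsilon)\asymp\varepsilon^{-b},\qquad N_{\mathrm{BT}_k}(\mathcal R,\varepsilon)\asymp\varepsilon^{-b-2}.$$

The example in the abstract is $k=b=1$.

## 7 Related Work

**RLHF theory.** Our setting is the two-action setting of Anonymous (n.d., Corollary 15 and Example 16), with an arbitrary class and no saturation assumption. We do not use that paper's main theorem. Its lower bound infers small reward error from small regret, which reverses the inequality proved there. Our learners achieve small regret without estimating the reward on the side intervals.

Shah et al. (2016) find that ordinal and cardinal feedback have the same parametric estimation rates up to constants. Sawarni et al. (2025) use response times to improve the dependence on the reward magnitude. Our separations are polynomial in $\varepsilon$ at a fixed reward bound.

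**Repeated labels.** Sheng et al. (2008) and Cheng et al. (2022) study the benefits of multiple labels. Khetan et al. (2018) and Dorner & Hardt (2024) identify settings in which labelling once is best.

The closest work is Aiyer & Shao (2026), who show that ranking under *heterogeneous* BT users requires repeated comparisons. Their lower bound uses the fact that $k$ labels reveal only $k$ moments of a mixing law; see also Tian et al. (2017). We use the same fact. In our model, however, there is one realisable reward, and single labels identify it. To our knowledge, the separations in this model, their matching upper bounds and the span criterion are new.

**Statistical learning tools.** Several ingredients are borrowed.

- Running a learner under a reference model to produce candidates follows Beimel et al. (2013) and Chen et al. (2024).
- Lemma 7(b) is an energy-increment argument in the style of Trevisan et al. (2009). Hu et al. (2022) prove related entropy bounds.
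- Lemma 8 uses the less-noisy order of Körner & Marton (1977), in its $\chi^2$ form (Makur & Polyanskiy, 2018; Polyanskiy & Wu, 2020).
- Treating a rough function as a random effect is familiar from Robins & Ritov (1997).
- The restriction on $\omega$ in Lemma 9 is soft covering (Wyner, 1975).

## 8 Discussion and Open Problems

**What a complexity measure must see.** No quantity determined by the regret function and the pairwise KL divergences can characterise policy learning. Corollary 12 gives two experiments that agree in both respects and have different minimax exponents.

**Logarithms.** The bounds in Theorem 4 differ by logarithmic factors, which we have not removed.

**Convexity with an entropy bound.** The classes attaining Theorem 2 are not convex. The worst-case gain under both restrictions is open.

**More actions.** Lemma 8 uses the equivalence of variance and error probability for a binary decision. We do not know whether it holds with constant overhead for more actions.

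## References

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

Anonymous. Sample complexity of RLHF reward learning under general reward classes. Under review, n.d.

A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.

F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.

C. Cheng, H. Asi, and J. Duchi. How many labelers do you have? A closer look at gold-standard labels. Preprint, 2022.

F. Dorner and M. Hardt. Don't label twice: Quantity beats quality when comparing binary classifiers on a budget. *ICML*, 2024.

L. Hu, C. Peale, and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536, 2022.

A. Khetan, Z. Lipton, and A. Anandkumar. Learning from noisy singly-labeled data. *ICLR*, 2018.

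J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 2018.

Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

A. Sawarni, S. Sarmasarkar, and V. Syrgkanis. Preference learning with response time: Robust losses and guarantees. arXiv:2505.22820, 2025.

N. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*, 2016.

V. Sheng, F. Provost, and P. Ipeirotis. Get another label? *KDD*, 2008.

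M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NIPS*, 2017.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

B. Zhu, M. Jordan, and J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*, 2023.

## A Full Proofs

By Assumption 1(i), all outcome probabilities of $V$ and $W$ are at least some $p_0>0$. In either format, the KL divergence between the outcome laws at $u$ and $u'$ is at most $C(u-u')^2$.

### A.1 Proof of Lemma 5

Let $s$ and $\psi$ be the score of $W$ and its mean. Put
$$G(\pi)=\mathbb E_x\big[|\psi(f)|-\psi(f)\pi\big].$$
Since $\psi(u)/u$ lies between two positive constants, $G(\pi)\asymp\mathrm{Reg}_f(\pi)$.

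Select the policy that maximises $\sum_i s(y_i)\pi(x_i)$. By Hoeffding's maximal inequality, its expected value of $G$ is at most $\min_lG(\pi_l)+C\sqrt{\log(2L)/N}$. □

### A.2 Proof of Lemma 6

Fix a $V$-learner that uses $n$ samples. Under $f\in\mathcal R$, the event $E$ that its output has $\mathrm{Reg}_f\le2\varepsilon$ has probability at least $1/2$.

For any laws $P,Q$, data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. So if the learner is fed data generated from any $[-B,B]$-valued $g$, then
$$\mathbb P_g\big[\mathrm{Reg}_f\le2\varepsilon\big]\ge\tfrac14\exp\big(-Cn\|f-g\|_2^2\big).\tag{3}$$

Run the learner on $L=\lceil4e^{Cnt^2}\log(1/\varepsilon)\rceil$ independent synthetic datasets generated from the pilot. Except with probability $2\varepsilon$, one of the outputs has regret at most $2\varepsilon$. The smallest regret in the list therefore has expectation at most $(2+4B)\varepsilon$. Apply Lemma 5 with $\lceil\log(2L)/\varepsilon^2\rceil$ samples. □

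### A.3 Proof of Lemma 7

**(a)** Minimise $\sum_i(s(y_i)-\psi(g(x_i)))^2$ over $g$ in a finite set $\mathcal G$. The excess loss of $g$ over $f$ is bounded by $4$. Its mean is $\|\psi(g)-\psi(f)\|_2^2\asymp\|g-f\|_2^2$, and its variance is at most $16$ times its mean. Bernstein's inequality and a union bound give, with probability $1-\delta$,
$$\|\hat f-f\|_2^2\lesssim\min_{g\in\mathcal G}\|g-f\|_2^2+\frac{\log(2|\mathcal G|/\delta)}N.\tag{4}$$
Take $\mathcal G$ to be a $t$-net and $\delta=\varepsilon$.

**(b)** A learner's expected regret is continuous in $f\in L^2$, so we may assume that $\mathcal R$ is closed.

*Local entropy.* Fix $g_0\in\mathcal R$ and $4\sqrt{B\varepsilon}\le\rho\le B$. Put $\beta=\rho^2/(4B)$ and $T=\lceil16\rho^2/\beta^2\rceil$. Let $\pi_0,\dots,\pi_{T-1}$ be independent outputs of the $V$-learner under the zero reward. Let $g_{i+1}$ be the $L^2$ projection of $g_i+\beta\pi_i$ onto $\mathcal R$.

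Suppose that $f\in\mathcal R$ and $\rho<\|f-g_i\|_2\le4\rho$. The function $(f-g_i)/2$ lies in $\mathcal R$, so (3) applies to it. With probability at least $\frac14e^{-Cn\rho^2}$,
$$\langle f-g_i,\pi_i\rangle\ge\|f-g_i\|_1-4\varepsilon\ge\frac{\rho^2}{2B}-4\varepsilon\ge\beta.$$
On that event, $\|f-g_{i+1}\|_2^2\le\|f-g_i\|_2^2-\beta^2$.

It follows that each $f\in\mathcal R$ within $4\rho$ of $g_0$ is within $\rho$ of some iterate with probability at least
$$\big(\tfrac14e^{-Cn\rho^2}\big)^T\ge e^{-C'n}.$$
Here we used $T\lesssim\rho^{-2}\lesssim n$.

The iterates do not depend on $f$. Each is within $\rho$ of at most one point of a set whose pairwise distances exceed $2\rho$. Any such subset of the ball therefore has at most $(T+1)e^{C'n}\le e^{Cn}$ points. So the ball of radius $4\rho$ in $\mathcal R$ is covered by $e^{Cn}$ balls of radius $2\rho$ with centres in $\mathcal R$.

*Successive halving.* Start from the estimate $0$ and the radius $r=B$. Given an estimate within $r$ of $f$, iterate the covering bound a constant number of times. This covers the ball of radius $r$ by $e^{Cn}$ balls of radius $cr$. By (4), $Cn/r^2$ fresh samples then give an estimate within $r/2$, except with probability $e^{-n}$.

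Stop when $r\asymp\sqrt\varepsilon$. The sample sizes sum to $O(n/\varepsilon)$, and the failure probabilities sum to at most $\varepsilon$. □

### A.4 Proof of Lemma 8

**Reduction to priors.** After averaging over internal randomness, the learners with $N$ samples form the unit ball of an $L^\infty$ space of functions $\pi(\text{data},x)$. This ball is convex and weak\* compact, and each expected regret is affine and weak\* continuous on it. By Sion's minimax theorem, the minimax regret equals the supremum of the Bayes regret over finitely supported priors.

**One sample.** Write $V(u,\cdot)=TW(u,\cdot)$ for a matrix $T$, and put $\theta=\min(1,p_0/\|T\|_{\rm op}^2)$. Let $V_\theta$ reveal the outcome of $V$ with probability $\theta$ and erase it otherwise.

Let $f$ have any finitely supported prior, and let $Z$ be a function of $f$. Condition on any other samples and on the context $x$ of a new sample. Let $\alpha$ be the posterior of $f$, and put $\tau(f)=\alpha(f)(Z(f)-\mathbb E_\alpha Z)$.

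Observing the new outcome in a format $P$ lowers the expected posterior variance of $Z$ by
$$Q_P=\sum_y\frac{(\tau P)(y)^2}{(\alpha P)(y)},\qquad\text{where }(\tau P)(y)=\sum_f\tau(f)P(f(x),y)$$
and $\alpha P$ is defined in the same way. An erasure contributes nothing, because $\tau$ has total mass zero. Hence
$$Q_{V_\theta}=\theta Q_V\le\frac{\theta\|T\|_{\rm op}^2}{p_0}\sum_y(\tau W)(y)^2\le Q_W.$$

**Many samples.** Replace the samples one at a time. It follows that the expected posterior variance of $Z$ after $N$ samples of $W$ is at most that after $N$ samples of $V_\theta$.

If $Z\in\{\pm1\}$, its Bayes error lies between one quarter and one half of this expected variance. So the Bayes error under $W$ is at most twice that under $V_\theta$.

**Regret.** The Bayes regret at a context $x_0$ is $2\mathbb E|f(x_0)|$ times the Bayes error for $\operatorname{sign}f(x_0)$ under the prior reweighted by $|f(x_0)|$. Integrating over $x_0$ shows that the Bayes regret under $W$ is at most twice that under $V_\theta$.

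Take $N=\lceil2n/\theta\rceil$. At least $n$ outcomes survive erasure, except with probability $e^{-n/4}$. The Bayes regret under $W$ is thus at most $2(\varepsilon+2Be^{-n/4})\le4\varepsilon$. □

### A.5 Proof of Lemma 9

**An ideal experiment.** Draw $v$ uniformly. Whenever a context falls in $S_j$, use a fresh reward value drawn from $\nu^{v_j}$.

Squared Hellinger distance is subadditive over products. By (2), flipping one coordinate of $v$ changes the law of the data by at most $1/100$ in $H^2$, hence by at most $0.1$ in total variation. Every learner therefore plays the wrong action on an expected fraction at least $0.45$ of the decision region. Its regret is at least $a$ times this fraction.

It now suffices to find a law for $\omega$ under which $(v,\text{data})$ is within $0.1$ of the ideal experiment in total variation. The Bayes regret is then at least $0.35a$.

**Uniform shifts.** Take the shifts to be independent and uniform. If the sampled side contexts lie in distinct pieces, their reward values are independent with exactly the ideal laws. A collision has probability at most $N^2/J$, which is at most $0.01$ for large $J$. This proves the first claim.

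**Few shifts.** Draw $L$ independent uniform shift vectors, and let $\omega$ be uniform among them. Except with probability $1/40$, at most $40N\mu$ contexts fall in the side region.

Condition on $v$ and on such contexts, with no collision. Let $P_\omega$ be the law of the side outcomes, and let $P$ be their ideal law. Then $\mathbb E_\omega P_\omega=P$ and $P_\omega/P\le p_0^{-40N\mu}$. Hence
$$\mathbb E\,\chi^2\Big(\frac1L\sum_lP_{\omega_l}\,\Big\|\,P\Big)\le\frac{p_0^{-40N\mu}}L.$$

Take $L=\lceil10^4p_0^{-40N\mu}\rceil$. The expected total variation from the ideal experiment is at most $0.01+0.025+0.01<0.1$. Some choice of the $L$ vectors attains this bound. □

### A.6 Proof of Lemma 10

Let $\varphi$ be a function of $p=\sigma(2u)$. The difference between its integrals under $\nu^+$ and $\nu^-$ is $\pm2^{1-m}$ times its $m$-th finite difference with step $w$.

**(a)** This finite difference annihilates polynomials of degree at most $k$, but not $p^{k+1}$. For $\varphi=\ell$, it equals $w^m\ell^{(m)}(\xi)$ for some $\xi\in[0.6,0.8]$. On that interval,
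$$\ell^{(m)}(p)=\tfrac12(m-1)!\,\big[(1-p)^{-m}-(-p)^{-m}\big]>0.$$

**(b)** Let $b(z)$ be the vector of $\mathrm{Bin}(k,z)$ probabilities, extended to complex $z$. For $p\in[0.6,0.8]$ and $|z-p|=\sqrt{m/k}$, Cauchy–Schwarz gives
$$\|b(z)\|_{\ell_1}=(|z|+|1-z|)^k\le\Big(1+\frac{|z-p|^2}{p(1-p)}\Big)^{k/2}\le e^{3.125m}.$$
Cauchy's estimate then yields $\|b^{(m)}(p)\|_{\ell_1}\le(km)^{m/2}e^{3.125m}$. Multiplying by $2^{1-m}w^m$ gives $2(e^{3.125}/80)^m\le2e^{-m}$. □

### A.7 Proof of Theorem 2

In Sections A.7–A.9 we set $a=4A\varepsilon$, so that $a/3>A\varepsilon$.

**Spanning case.** Lemma 8 is the upper bound. For the lower bound, use the construction with no side region and $d=\lceil c_1n\varepsilon^2\rceil$, where $c_1\le1$ is small. The class is closed under negation, has $2^d$ elements, and has diameter at most $2a$. For small $c_1$ it therefore lies in $\mathfrak F_\gamma$.

A $V$-learner takes the sign of the total score on each $X_j$. By Bernstein's inequality, its expected regret is at most $a\exp(-cna^2/d)$, where $c$ does not depend on $A$. Since $d\le2n\varepsilon^2$, this is at most $\varepsilon$ once $A_0$ is large. Lemma 9 gives $N_W(\mathcal R,A\varepsilon)\gtrsim d/a^2\gtrsim n$.

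**Non-spanning case: upper bound.** For $\gamma=\infty$, apply Lemma 6 with the zero pilot. For finite $\gamma$, put $t=(\varepsilon^2/n)^{1/(4+\gamma)}$. The range of $n$ gives
$$\varepsilon\le t\le\varepsilon^{4/(4+\gamma)},\qquad\varepsilon^{-2\gamma/(4+\gamma)}\le nt^2\le t^{-\gamma},\qquad\frac{nt^2}{\varepsilon^2}=t^{-2-\gamma}.\tag{5}$$
Lemmas 6 and 7(a) give $N_W(\mathcal R,A\varepsilon)\lesssim t^{-2-\gamma}=(n/\varepsilon^2)^{(2+\gamma)/(4+\gamma)}$.

**Non-spanning case: lower bound.** Some $V(\cdot,y)$ lies outside $\operatorname{span}W$. By analyticity, this remains true after restriction to $[B/2,B]$. So there is a finitely supported signed measure on $[B/2,B]$ that annihilates $\operatorname{span}W$ but not $V(\cdot,y)$.

This measure has total mass zero, since $1\in\operatorname{span}W$. Its normalised positive and negative parts satisfy
$$\nu^+W=\nu^-W,\qquad\nu^+V\ne\nu^-V.$$

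Take $\mu=t^2$ for finite $\gamma$, and $\mu=1/4$ for $\gamma=\infty$. Put
$$d=\lfloor c_1n\mu\rfloor,\qquad N=\lfloor c_2n\mu/\varepsilon^2\rfloor,$$
choosing first $c_1$ and then $c_2$ small. Then $d\ge1$ and (2) holds. Let $\mathcal R$ consist of the functions $\pm f_{v,\omega}$, with $\omega$ in the small set from Lemma 9. That lemma gives $N_W(\mathcal R,A\varepsilon)>N$, which has the claimed order. It remains to check the entropy bound and the guarantee for $V$.

*Entropy.* For finite $\gamma$, the diameter of $\mathcal R$ is at most $2(4A+B)t$. By (5),
$$\log|\mathcal R|\le d+C(1+N\mu)\le C+c_1t^{-\gamma}+Cc_2t^{-\gamma}.$$
This is at most $(2(4A+B)t)^{-\gamma}$ for small $c_1$, $c_2$ and $\varepsilon$. Hence the problem lies in $\mathfrak F_\gamma$.

*The $V$-learner.* It first reads the global sign $\pm$ from the total score on the side region. This fails with probability at most $e^{-cn\mu}\le\varepsilon/(4B)$. By Assumption 1(ii), it can then proceed as if the sign were positive.

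It plays action 1 on the side region, which is optimal there, and decodes $v$ by (1). Its expected regret is at most $\varepsilon/2+ae^{-c/c_1}\le\varepsilon$. □

### A.8 Proof of Theorem 3

**Upper bounds.** Apply Lemma 6 with the zero pilot for the first bound, and with the pilot of Lemma 7(b) for the second.

**The classes.** Take the alternating laws of order $k+1$, with a small constant step $w$. Name them so that their means are $z_0\pm\Delta$. Then $\Delta\asymp w^{k+1}$, and both laws are supported within some $h\asymp w$ of $z_0$. For small $w$ we have $0<z_0-h<z_0+h\le1$. Implied constants do not depend on $w$ until it is fixed below.

Add a reference interval of length $\mu$. Consider all $f$ for which there is a number $z$ such that:

- $f=z$ on the reference interval;
- $|f-z|\le h$ on the side intervals;
- $f=(a/\Delta)(\operatorname{avg}_{S_j}f-z)$ on each $X_j$;
- $f=0$ elsewhere.

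For the first class, fix $z=z_0$ and take $\mu=1/4$. For the second, allow any $|z|\le z_0$ and take $\mu=\varepsilon/8$. Both classes are convex and, for small $\varepsilon$, bounded by $1$. The second is closed under negation.

Both classes contain every $f_{v,\omega}$, with the value $z_0$ on the reference interval. Lemmas 9 and 10(a) therefore give
$$N_{\mathrm{BT}_k}(\mathcal R,A\varepsilon)\gtrsim d/\varepsilon^2.\tag{6}$$

**Learning with $k+1$ labels.** The reference samples give an estimate $\hat z\in[-z_0,z_0]$ with $\mathbb E|\hat z-z|\lesssim(n\mu)^{-1/2}$. Let $q$ be the Taylor polynomial of $\ell$ of degree $k+1$ at $\sigma(2\hat z)$. On the side intervals,
$$|q(\sigma(2f))-f|\lesssim|f-\hat z|^{k+2}\lesssim w^{k+2}+|\hat z-z|.$$

The product of $i$ distinct win indicators on a pair has mean $p^i$. So $k+1$ labels give a bounded unbiased estimate of $q(p)$. After symmetrisation, this estimate depends only on the number of wins.

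Average these estimates over the samples in $S_j$, using zero if there are none, and subtract $\hat z$. The result estimates $\operatorname{avg}_{S_j}f-z$ with expected absolute error $\lesssim w^{k+2}+\sqrt{d/(n\mu)}$. Playing its sign on each $X_j$ gives expected regret on the decision region at most
$$Ca\Big(w+w^{-k-1}\sqrt{d/(n\mu)}\Big).$$

Choose $w$ small, and then $d=\lfloor c_1n\mu\rfloor$ with $c_1$ small. This regret is then at most $\varepsilon/2$, and $d\ge1$ for small $\varepsilon$.

Play action 1 everywhere else. This costs nothing in the first class and at most $4\mu=\varepsilon/2$ in the second. Hence $N_{\mathrm{BT}_{k+1}}(\mathcal R,\varepsilon)\le n$. The bound (6) has order $n\mu/\varepsilon^2$, which gives both claims. □

### A.9 Proof of Theorem 4

**Upper bound.** Take a design with multiplicities $K_i$, where $\sum_iK_i\le M$, and a learner for it. By sufficiency, we may assume that the learner uses only the win counts.

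Draw its contexts and its random seed, and label the pairs with $K_i\le k$. Run it on every possible vector of counts for the remaining pairs. The resulting list contains the policy that it would have returned on the full data. So the smallest regret in the list has expectation at most $\varepsilon$.

Since $\log(K+1)/K$ is decreasing, the list size $L$ satisfies
$$\log L\le\sum_{K_i>k}\log(K_i+1)\le M\,\frac{\log(k+1)}k.$$
If $L>1$, apply Lemma 5 with single labels.

**Lower bound.** Use the class of all $f_{v,\omega}$ with $\mu=1/4$, and the alternating laws with
$$m=\min\big(k+1,\lceil2\log(1/\varepsilon)\rceil\big),\qquad w=\frac1{40\sqrt{km}}.$$

By Lemma 10 and data processing, $H^2(\nu^+\mathrm{BT}_j,\nu^-\mathrm{BT}_j)\le2\varepsilon^2$ for every $j\le k$. The other term in (2) is at most $Cja^2$ for a pair with $j$ labels. So (2) holds for every capped design with at most $cd/\varepsilon^2$ labels, and one large $J$ serves all these designs. Hence $M_k(\mathcal R,A\varepsilon)\gtrsim d/\varepsilon^2$.

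Without the cap, put $K=\lceil4/w^2\rceil$ labels on each pair. On a side pair, round the empirical win frequency to the nearest grid point $0.6+iw$. By Chebyshev's inequality, this finds $i$ with probability at least $3/4$. The parity of $i$ determines $v_j$.

With $Cd$ pairs, a majority vote in each $S_j$ gives expected regret at most $\varepsilon$. Thus $M_\infty(\mathcal R,\varepsilon)\le Cdkm$. Take $d=\lfloor M/(Ckm)\rfloor\ge1$. □

### A.10 Proof of Corollary 12

Fix alternating laws of order $k+1$ and take $\mu=1/4$. For $i\ge1$, let $\mathcal R_i$ contain all $f_{v,\omega}$ with $a=2^{-i}$, $d=\lceil2^{bi}\rceil$ and arbitrary $J$. Use the same decision and side regions for every $i$.

On the remaining quarter of $[0,1]$, set the reward to $\frac34+\frac14\chi_i$, where $\chi_i$ is the $i$-th Rademacher function of that interval. Let $\mathcal R=\bigcup_i\mathcal R_i$. Constants may now depend on $b$.

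Lemma 9, applied with $2^{-i}\in(3\varepsilon,6\varepsilon]$, gives $N_{\mathrm{BT}_k}(\mathcal R,\varepsilon)\gtrsim\varepsilon^{-b-2}$.

Given $n$ samples of $\mathrm{BT}_{k+1}$, choose the index $i\le\log_2(1/\varepsilon)$ whose $\chi_i$ has the largest empirical correlation with the score. Decode $v$ by (1), and play action 1 outside the decision region.

If the true index exceeds $\log_2(1/\varepsilon)$, the regret is at most $2^{-i}\le\varepsilon$ whatever is decoded. Otherwise, orthogonality of the $\chi_i$ and Hoeffding's inequality bound the expected regret by
$$C\log(1/\varepsilon)e^{-cn}+2^{-i}\exp(-cn2^{-bi})\ \le\ C\log(1/\varepsilon)e^{-cn}+Cn^{-1/b}.$$
Hence $N_{\mathrm{BT}_{k+1}}(\mathcal R,\varepsilon)\lesssim\varepsilon^{-b}$.

Finally, Lemma 6 with the zero pilot gives
$$N_{\mathrm{BT}_k}(\mathcal R,A_0\varepsilon)\lesssim\frac{N_{\mathrm{BT}_{k+1}}(\mathcal R,\varepsilon)+\log(1/\varepsilon)}{\varepsilon^2}.$$
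This turns each of the two bounds above into the missing bound for the other format. □
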